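\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ep}{\epsilon}
\newcommand{\tht}{\theta^o}
\newcommand{\dH}{\operatorname{dist}_H}
\newcommand{\Cover}{\textup{\textsc{Cover}}}
\newcommand{\Zoom}{\textup{\textsc{Zoom}}}
\newcommand{\Track}{\textup{\textsc{Track}}}
\newcommand{\Outside}{\textup{\textsc{Outside}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\allowdisplaybreaks

\title{Stochastic Approximation with Set-Valued Observations--Finding the Roots of All Anonymized Systems in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An analyst applies a common input to $L$ unknown nonlinear systems and receives their responses as an unordered set. Each system is a Lipschitz, strongly monotone map with condition number $\kappa$, such as the gradient of a strongly convex loss. Can the analyst find the root of every system without knowing which response belongs to which? Symmetric polynomials answer this question for linear systems with a common regressor. We answer it in general. A deterministic algorithm finds all $L$ roots to accuracy $\ep$ with $\mathrm{poly}(L,\kappa)\log(1/\ep)$ queries, in every dimension and every norm. It needs no separation between the systems and tolerates small adversarial errors. The exponent of $L$, or alternatively that of $\kappa$, can be brought arbitrarily close to one, and no deterministic algorithm has a smaller exponent even with labels. The algorithm follows a regularization path and covers the solutions by balls whose radii are tied to the number of solutions inside. Finally, we combine it with the symmetric transform to treat independent noise of unknown distribution. For fixed $L$ and $\kappa$, the optimal number of noisy observations is of order $\ep^{-2L}$.
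\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic approximation algorithm finds the root of an unknown map by evaluating the map at a sequence of points. Now let $L$ maps be evaluated together, and let the values be shuffled before they are shown. Krishnamurthy~\cite{Kri22} asked whether stochastic optimization is possible in this situation without data association, that is, without deciding which value came from which map. He showed that it is for linear systems with a common regressor. What happens when the systems are nonlinear and have no parametric form?

Fix a norm $|\cdot|$ on $\reals^D$. System $l\in[L]=\{1,\dots,L\}$ is an unknown map $h_l:\reals^D\to\reals^D$ with root $\tht_l$. We make one assumption, with a known condition number $\kappa\ge1$.

\begin{itemize}
\item[(A)] For every $l$ we have $|\tht_l|\le1$, and for all $x,x'$ and $t>0$,
\begin{gather*}
|h_l(x)-h_l(x')|\le|x-x'|,\\
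|x-x'+t(h_l(x)-h_l(x'))|\ge(1+t/\kappa)\,|x-x'| .
\end{gather*}
\end{itemize}
In the Euclidean norm, the second inequality is strong monotonicity: $\langle h_l(x)-h_l(x'),x-x'\rangle\ge|x-x'|^2/\kappa$.

At each time the analyst chooses a query point $x$ and observes the unordered \textbf{set}
\begin{equation}\label{eq:obs}
y=\{h_1(x)+v_1,\dots,h_L(x)+v_L\}.
\end{equation}
The query has \emph{tolerance} $\eta$ if $|v_l|\le\eta$ for every $l$. The errors are otherwise arbitrary. Unbounded random errors are treated in Sec.~\ref{sec:noise}.

{\em Aim}. The analyst must output a set $\hat\theta$ of at most $L$ points with $\dH(\hat\theta,\tht)\le\ep$. Here $\tht=\{\tht_1,\dots,\tht_L\}$ and $\dH$ is the Hausdorff distance. So no root may be missed, and no ghost root may be reported.

{\em Remarks}: (i) Nothing separates the systems. Roots may be arbitrarily close. Two maps may agree on a large region and differ outside it.

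(ii) Values observed at different query points cannot be paired. Even a continuous path of exact queries loses the identities of two systems when it crosses a region where they agree.

(iii) The multiplicity of a root is not part of the estimate.

\subsection*{Earlier Approaches to Unlabeled Observations}

Methods based on data association keep a tree of hypotheses about the labels~\cite{Rei79}. For gradient descent this tree branches $L$ ways at each of about $\kappa\log(1/\ep)$ steps. It is hard to prune. A response of norm $\rho$ only shows that some root is within distance $\kappa\rho$. But two candidates can be merged without losing progress only if their distance is of order $\rho$. A ball of radius $\kappa\rho$ has room for about $\kappa^D$ such candidates.

Methods based on symmetric transforms originate with Kamen~\cite{Kam92}, and \cite{Kri22} brought them to stochastic optimization. For a linear model with a common regressor, the elementary symmetric polynomials of the observations are linear in finitely many transformed parameters. Under (A) there are no such parameters. Moreover, products of monotone maps need not be monotone.

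Finding a single root is a classical problem. If the systems are given as contractions, then~\eqref{eq:obs} is a set-valued contraction, and Nadler's iteration~\cite{Nad69} converges to one of its fixed points. The complexity of finding a fixed point of a set-valued contraction is studied in~\cite{VX26}. Nadler's iteration gives no control over which root is reached. Clustered federated learning~\cite{GCY20} does seek several minimizers, but its guarantees use separation, a good initialization and persistent clients. We know of no earlier method that finds all the roots under (A) with a number of queries polynomial in $L$ and $\kappa$.

\subsection{Main Idea. Dense Balls in Place of Tracks}

We add a regularization term to all the systems and remove it gradually. The $L$ regularized solutions then move at bounded speed toward the roots. They may collide and separate many times, so we do not try to follow them individually.

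Instead we cover them by balls. In the simplest version, a ball is allowed to have radius $mw$ only if it is certified to contain at least $m$ solutions, where $w$ is a fixed unit of length. An isolated solution is thus located precisely, and a crowd only roughly. A ball stays valid for a time proportional to its radius. When it expires, we renew it by solving a local copy of the same problem.

The recursion is cheap for two reasons. Small balls are renewed often, but each renewal is a small problem. Large balls give large problems, but their last renewal occurs well before the end of the path, where the regularization is stronger. Balancing the two effects gives the following.

\begin{result}[Informal version of Theorems~\ref{thm:poly}--\ref{thm:lower}]
For each $\gamma>0$ there is a constant $C$, independent of the dimension and the norm, such that
$$C\min\{L^{1+\gamma}\kappa^{C},\;L^{C}\kappa^{1+\gamma}\}\,\log(1/\ep)$$
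anonymized queries suffice to find all the roots. A deterministic algorithm needs order $L\kappa\log(1/\ep)$ queries even if the observations are labeled.
\end{result}

Several ingredients are classical. The path is that of Browder~\cite{Bro67}, and its speed bound is the resolvent identity~\cite{CL71}. Tying a radius to a count is the idea of Cartan's lemma~\cite{Car28}. Charging the work on a region to the mass inside it is familiar from graph decompositions~\cite{AP90,Sey95}. Our second algorithm also uses proximal point steps~\cite{Roc76}. The contribution here is the recursion that builds and maintains certified covers from anonymized queries.

\subsection{Main Results and Organization}
\begin{compactenum}
\item {\em Polynomial complexity}: Sec.~\ref{sec:poly} introduces dense balls and two procedures that act on them. Theorem~\ref{thm:poly} gives a polynomial time algorithm whose query count is nearly linear in $L$.
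\item {\em Optimal exponents}: Sec.~\ref{sec:kappa} gives an algorithm that is nearly linear in $\kappa$ (Theorem~\ref{thm:kappa}) and a lower bound (Theorem~\ref{thm:lower}).
\item {\em Noisy observations}: Sec.~\ref{sec:noise} determines the optimal rate under independent noise of unknown law (Theorem~\ref{thm:noise}).
\end{compactenum}
The proofs are in the appendix.

\subsection{Applications of the Model}

{\em 1. Anonymized gradients}: Suppose $L$ agents hold smooth strongly convex losses $f_l$ and report their gradients through a shuffler. After scaling, $h_l=\nabla f_l$ satisfies (A). Our results show that an analyst who chooses the queries can recover the set of individual minimizers. The model of~\cite{Kri22} with identity regressor is the case $h_l(x)=x-\tht_l$.

{\em 2. Equilibria}: The maps need not be gradients. So (A) includes strongly monotone games and saddle point problems.

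{\em 3. Dynamic programming}: If $T_l$ is a $\mu$-contraction in any norm, then $h_l=(I-T_l)/2$ satisfies the two inequalities in (A) with $\kappa=2/(1-\mu)$. The maximum norm gives Bellman operators.

\section{Root Finding with Anonymized Observations}\label{sec:poly}

\subsection{Regularized Equations and Dense Balls}

Put $F_l(x)=h_l(x)-x/\kappa$. This map is $2$-Lipschitz, and for $0<s\le\kappa$,
\begin{equation}\label{eq:expand}
|x-x'+s(F_l(x)-F_l(x'))|\ge|x-x'| .
\end{equation}
For $s<\kappa$ this is (A) with $t=s/(1-s/\kappa)$, and the case $s=\kappa$ follows by continuity. So $I+sF_l$ is injective with closed image. The image is also open, by invariance of domain. Hence
$$x+sF_l(x)=z$$
has exactly one solution. We call $E=(z,s)$ an \emph{equation} of \emph{level} $s$, and denote the solution by $x_l(E)$. The roots are $\tht_l=x_l(0,\kappa)$. By~\eqref{eq:expand}, every $x$ satisfies
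\begin{equation}\label{eq:res}
|x_l(z,s)-x|\le|x+sF_l(x)-z| .
\end{equation}

Given a center $p$, define a path of equations ending at $E$ by
$$E[p,t]=\big(p+(t/s)(z-p),\;t\big),\qquad 0<t\le s .$$
Let $u_l(t)=x_l(E[p,t])-p$. Substituting $p+u_l(t)$ into $E[p,t']$ leaves the residual $(1-t'/t)u_l(t)$. So~\eqref{eq:res} gives
\begin{equation}\label{eq:speed}
|u_l(t')-u_l(t)|\le|1-t'/t|\,|u_l(t)| .
\end{equation}
In particular,
\begin{equation}\label{eq:cone}
(t'/t)\,|u_l(t)|\le|u_l(t')|\le2|u_l(t)|\quad\text{for }t'\le t .
\end{equation}

Fix exponents $d>0$ and $a>1+d$. Let $B(p,r)$ be the closed ball with center $p$ and radius $r$. When the equation $E$ is understood, we say that a set contains the label $l$ if it contains $x_l(E)$.

\begin{definition}
Let $w>0$ be a unit of length. A ball of radius $\rho$ is $w$-\emph{dense} for $E$ if its \emph{size} $\rho/w$ is at least $1$ and it contains at least $(\rho/w)^d$ labels. Its \emph{class} is $i=\lfloor\log_2(\rho/w)\rfloor$. A $w$-\emph{cover} of a set of labels is a finite family of $w$-dense balls whose union contains those labels.
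\end{definition}

Multiplying the radii and the unit by the same factor, at least one, preserves covers and sizes. We call this \emph{inflation}.

Our algorithms are built from one recursive task. For $r\ge w$, the \emph{call} $\Cover(E,p,r,w)$ must return a $w$-cover of the labels in $B(p,r)$. These labels are its \emph{targets}. The call has \emph{size} $n=r/w$, and its level is that of $E$. One valid answer is a single $w$-dense ball $B(p,R)$ with $R\ge r$. We call such a ball an \emph{overflow}. It lets a call stop as soon as it meets too many labels.

\subsubsection*{Renewal}
Consider a family of $w$-dense balls of class $i$ for $E$, and a \emph{capacity} $M$. Choose a maximal disjoint subfamily. If it has more than $M2^{-id}$ members, then it contains more than $M$ labels, and we report \emph{crowding}. Otherwise, for each chosen center $q$, call
$$\Cover(E,\,q,\,6\cdot2^iw,\,w/2).$$
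Every ball of the family meets a chosen one, so it lies in one of the balls $B(q,6\cdot2^iw)$. The answers therefore form a $(w/2)$-cover of all the labels in the family. This \emph{renewal} uses at most $M2^{-id}$ calls, each of size $12\cdot2^i$.

\subsection{Refining and Moving a Cover}

The next two procedures access the systems only through calls to $\Cover$. The first makes a cover finer.

\begin{lemma}\label{lem:zoom}
Let $r\ge w\ge w'>0$ and $n=r/w$. There is a procedure $\Zoom(E,p,r,w,w')$ that returns either a $w'$-cover of the labels in $B(p,r)$, or a $w$-dense ball $B(p,R)$ with $R\ge r$. It has at most $1+\log_2(w/w')$ rounds. The calls in round $k=0,1,\dots$ have equation $E$ and unit $2^{-k-2}w$, and their sizes $n_j$ satisfy $\sum_jn_j^a\le2(24n)^a$.
\end{lemma}

The second moves a cover along the path $E[p,t]$ from level $t_0$ to level $t_1>t_0$. Its parameters are a radius $r$, a slope $\lambda\ge0$, a unit $\omega\le r$, a threshold $0<m\le r/\omega$ and a capacity $M$. Let $J$ be the least power of two with $J\ge6rt_1/(\omega t_0)$. Put
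\begin{gather*}
\tau_j=t_0+j(t_1-t_0)/J,\\
\Omega(t)=\{x:\lambda t\le|x-p|\le r\}.
\end{gather*}

\begin{lemma}\label{lem:track}
Let $\T$ be a set of labels such that $x_l(E[p,t])\in\Omega(t)$ for all $l\in\T$ and $t\in[t_0,t_1]$. Given an $\omega$-cover of $\T$ for $E[p,t_0]$, a procedure $\Track$ returns one of the following:
\begin{compactenum}
\item[(a)] an $\omega$-cover of $\T$ for $E[p,t_1]$;
\item[(b)] a level $t\in[t_0,t_1)$ and an $\omega$-dense ball for $E[p,t]$ that meets $\Omega(t)$ and has size at least $m$;
\item[(c)] a level $t\in[t_0,t_1)$ such that $B(p,3r)$ contains more than $M$ labels for $E[p,t]$.
\end{compactenum}
For each $i\ge0$ with $2^i<m$, and each multiple $j$ of $2^i$ with $0\le j<J$, it makes at most $M2^{-id}$ calls of size $12\cdot2^i$ and level $\tau_j$. It makes no other calls.
\end{lemma}

\subsection{Main Result. Polynomial Time Recovery of $\tht$}

\begin{theorem}\label{thm:poly}
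For each $\gamma\in(0,1]$ there are a constant $C$, depending only on $\gamma$, and a deterministic algorithm with the following properties. Assume (A) and let $0<\ep\le1/2$.
\begin{compactenum}
\item The algorithm returns a set $\hat\theta$ of at most $L$ points with $\dH(\hat\theta,\tht)\le\ep$.
\item It works in rounds $k=0,\dots,k_*$, where $k_*\le\log_2(2/\ep)$. The number of queries in each round is at most
$$Q=C\,L^{1+\gamma}\kappa^{C}.$$
\item The queries in round $k$ satisfy $|x|\le(2L\kappa)^C$ and need only have tolerance $2^{-k}(2L\kappa)^{-C}$.
\item Each round uses at most $(2L\kappa)^C$ scalar operations, vector operations and norm evaluations.
\end{compactenum}
\end{theorem}

\subsubsection*{Discussion}
1. The algorithm never pairs a response at one query with a response at another. Its only knowledge of the labels consists of lower bounds on how many lie in a ball.

2. By Statement 3, the required precision is polynomial. The algorithm does not rely on infinitesimal differences between the systems. This is what allows the extension to noise in Sec.~\ref{sec:noise}.

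3. Strong monotonicity can be relaxed. In the Euclidean norm, let each $h_l$ be monotone and $1$-Lipschitz, with a root in the unit ball. Then $(h_l(x)+\ep x)/(1+\ep)$ satisfies (A) with $\kappa=1+1/\ep$. So $\mathrm{poly}(L,1/\ep)$ queries produce at most $L$ points such that each $h_l$ has norm at most $2\ep$ at one of them.

\section{Loss in Convergence Rate due to Anonymity}\label{sec:kappa}

The exponent of $\kappa$ in Theorem~\ref{thm:poly} is large. Is that a price of anonymity? The loss comes from balls that hold most of the nearby labels, since renewing such a ball is almost as hard as the original problem. But a small ball with many labels is also useful, because its center is an approximate proximal step for all of them at once. Any two such balls share a label, so consecutive steps can be compared. This leads to the following result.

\begin{theorem}\label{thm:kappa}
For each $\gamma\in(0,1]$ there are a constant $C$ and a deterministic algorithm for which all the statements of Theorem~\ref{thm:poly} hold with
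$$Q=C\,L^{C}\kappa^{1+\gamma}.$$
\end{theorem}

Neither theorem holds with an exponent below one in place of $1+\gamma$. To show this, we place $L$ copies of the standard hard instance for one contraction~\cite{NY83,PR22} in disjoint regions.

\begin{theorem}\label{thm:lower}
Let the norm be Euclidean, $\kappa\ge4$ and $\ep<1/10$, and let $D$ be sufficiently large. Consider a deterministic algorithm that achieves $\dH(\hat\theta,\tht)\le\ep$ for all systems satisfying (A). In the worst case it makes at least
$$L\Big(\frac{\kappa}{4}\ln\frac1{10\ep}-1\Big)$$
queries, even if the responses are exact and labeled.
\end{theorem}

\subsubsection*{Discussion}
For fixed $L$, and more generally for $L=\kappa^{o(1)}$, the deterministic query complexity under (A) is therefore $\kappa^{1+o(1)}\log(1/\ep)$ for small $\ep$, with or without labels. For fixed $\kappa\ge4$ it is $L^{1+o(1)}\log(1/\ep)$ in both cases.

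\section{Noisy Anonymized Observations}\label{sec:noise}

Now let the norm be Euclidean, and let~\eqref{eq:obs} be observed with multiplicities. We assume the following.

\begin{itemize}
\item[(B)] Given the past and the query $x$, the errors $v_1,\dots,v_L$ are independent with zero mean, and $\Ex|v_l|^2\le\sigma^2(1+|x|^2)$ for a known $\sigma>0$.
\end{itemize}
The noise laws are unknown. They may depend on the system, the time and the query.

Repeated responses cannot be averaged directly, since they cannot be paired. As in~\cite{Kri22}, we average their symmetric transforms. This simulates a query of small tolerance, and Theorem~\ref{thm:poly} says where to place the queries.

\begin{theorem}\label{thm:noise}
Assume (A) and (B).
\begin{compactenum}
\item There is an absolute constant $C$ such that, for $\ep,\beta\in(0,1/2]$,
$$\big((2L\kappa)^C(1+\sigma)/\ep\big)^{2L}\log(2/\beta)$$
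observations suffice to achieve $\dH(\hat\theta,\tht)\le\ep$ with probability at least $1-\beta$.
\item There is $c=c(L,\sigma)>0$ such that the following holds for all $D$, $\kappa$ and $\ep\le c$. No algorithm that uses at most $c\,\ep^{-2L}$ observations achieves this accuracy with probability $2/3$ on all instances.
\end{compactenum}
\end{theorem}

\subsubsection*{Discussion}
The lower bound uses only $h_l(x)=x-\tht_l$. It is a moment matching argument of a known type~\cite{DKS16}, and the exponent $2L$ is familiar from static orbit recovery~\cite{BBK23}. What Theorem~\ref{thm:noise} adds is that arbitrary nonlinear systems can be solved at the rate of this simplest case, with constants independent of $D$. The theorem counts observations. We make no claim about the time needed to invert the transform.

\section{Conclusions}

Data association can be avoided for all Lipschitz strongly monotone systems. Theorems~\ref{thm:poly} and~\ref{thm:kappa} recover every root from polynomially many unordered responses. Theorem~\ref{thm:lower} shows that each attains the best exponent in one of the two parameters. Theorem~\ref{thm:noise} gives the optimal rate under noise.

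Our constants are large, and we have not tuned the algorithms for practical use. We also leave two questions open. Can both exponents be made close to one by a single algorithm? And when the $h_l$ are gradients, can the accelerated rate $\sqrt\kappa$ be attained for all the minimizers without labels?

\appendix

\begin{center}{\large\bf Proofs of Theorems}\end{center}

\subsection{Proof of Lemma~\ref{lem:zoom}}

Round $0$ is the call $\Cover(E,p,r,w/4)$, of size $4n$. After each round we hold a cover with some unit $\omega\le w/4$. Discard the balls that miss $B(p,r)$.

Suppose a remaining ball has size $m\ge2n$. It lies in $B(p,r+2m\omega)\subseteq B(p,mw)$. The last ball is then $w$-dense, and we return it.

Otherwise all the radii are below $r/2$, so all the balls lie in $B(p,2r)$. If $\omega\le w'$, inflate to the unit $w'$ and stop. If not, the next round renews every class with capacity $(2n)^d$, which halves the unit. If crowding is reported, then $B(p,2r)$ is $w$-dense and we return it. Since $a-d>1$, the sizes in one round satisfy
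$$\sum_jn_j^a\le\sum_{2^i<2n}(2n)^d2^{-id}(12\cdot2^i)^a\le2(24n)^a .$$
This proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:track}}

We keep a family of \emph{active} balls. To \emph{admit} an $\omega$-dense ball at time $j$ means the following. If it misses $\Omega(\tau_j)$, discard it. Otherwise, if its size is at least $m$, stop with outcome (b). Otherwise make it active. An active ball meets $B(p,r)$ and has radius below $m\omega\le r$. So it lies in $B(p,3r)$.

First admit the input balls at time $0$. Then, for $j=0,\dots,J-1$, do the following.
\begin{compactenum}
\item Remove all active balls whose class $i$ satisfies $2^i\mid j$.
\item Renew the removed balls, class by class, for the equation $E[p,\tau_j]$ with capacity $M$. If crowding is reported, stop with outcome (c).
\item Double the radius of each returned ball, which makes it $\omega$-dense, and admit it.
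\end{compactenum}
At time $J$, return the active balls as outcome (a). The bound on the calls is immediate.

It remains to check that the active balls stay valid. The input balls are all renewed at time $0$. So consider a ball $B(q,\rho)$ returned at time $j$ whose double becomes active with class $i$. Then $\rho\ge2^i\omega/2$. Since $2^i<m\le J$, we have $2^i\mid J$. Thus the double is removed or output at a time $j'\le j+2^i$.

Let $l$ be a label in $B(q,\rho)$ at time $j$. By~\eqref{eq:speed}, up to time $j'$ its solution moves by at most
$$3r\,\frac{\tau_{j'}-\tau_j}{\tau_j}\le\frac{3r\,2^it_1}{Jt_0}\le\frac{2^i\omega}2\le\rho .$$
So $B(q,2\rho)$ contains all these labels for as long as it is active, and it remains dense. This justifies the renewals and outcome (c). A ball that contains a label of $\T$ at time $j$ meets $\Omega(\tau_j)$ and is not discarded. Hence $\T$ is covered at every time. \hfill$\square$

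\subsection{Proof of Theorem~\ref{thm:poly}}

Steps 1 and 2 hold for any $d>0$ and $a>1+d$. In these steps $K$ and $\alpha$ denote constants that depend only on $a$ and $d$. Consider a call $\Cover(E,p,r,w)$ with $E=(z,s)$ and size $n$.

{\bf Step 1. Levels $s\le1/40$.} The map $x\mapsto z-sF_l(x)$ is a $1/20$-contraction with fixed point $x_l=x_l(E)$. We keep a list of points and a number $\rho$ such that every target has its solution within $\rho$ of the list. Initially the list is $\{p\}$ and $\rho=r$. Repeat the following while $\rho\ge w$.

Query each list point $q$ with tolerance $w$. Each response $y_l$ gives a candidate $q'=z-s(y_l-q/\kappa)$, and
\begin{equation}\label{eq:cand}
|q'-x_l|\le|q-x_l|/20+\rho/40 .
\end{equation}
Keep $q'$ if $|q'-q|\le1.1\rho$. By~\eqref{eq:cand}, it is kept whenever $|q-x_l|\le\rho$. Conversely, if it is kept, then~\eqref{eq:cand} gives $|q-x_l|\le1.2\rho$, and hence $|q'-x_l|\le\rho/10$.

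The new list is a maximal set of kept candidates with mutual distances greater than $\rho/4$. Its points come from distinct labels. Every target is within $\rho/10+\rho/4\le\rho/2$ of it. Replace $\rho$ by $\rho/2$.

All list points stay in $B(p,2.2r)$, and their labels lie in $B(p,3r)$. If a new list has at least $(3n)^d$ points, return the overflow $B(p,3r)$. Otherwise, when the loop ends, return the balls of radius $w$ around the list points. The last pass had $\rho<2w$, so each ball contains a label and the balls cover the targets. The number of queries is at most $(3n)^d(1+\log_2n)\le Kn^a$.

{\bf Step 2. Levels $s>1/40$.} Put $\omega=w/6$. First call
$$\Cover(E[p,s/2],\,p,\,2r,\,\omega).$$
Then run $\Track$ from level $s/2$ to level $s$ with radius $2r$, slope $0$, unit $\omega$, threshold $12n$ and capacity $(12n)^d$. By~\eqref{eq:cone}, the targets stay in $B(p,2r)$ along the path, so Lemma~\ref{lem:track} applies.

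In outcome (a), inflate the cover by $6$. In outcome (b), the ball has radius $\rho\ge2r$ and lies in $B(p,3\rho)$. By~\eqref{eq:cone}, its labels lie in $B(p,6\rho)$ for $E$, so that ball is an overflow. In outcome (c), $B(p,12r)$ is an overflow for the same reason.

Give a call of size $n$ and level $s$ the \emph{weight} $n^as^\alpha$. Here $J\le288n$. A renewal of class $i$ occurs at a time $j=J-k2^i$ with $k\ge1$, and then
$$(\tau_j/s)^\alpha\le\exp\big(-\alpha k2^i/(576n)\big).$$
The sum of the right side over $k\ge1$ is at most $576n/(\alpha2^i)$. So the total weight of the subcalls, divided by $n^as^\alpha$, is at most
$$12^a2^{-\alpha}+\frac{576\cdot12^{a+d}}{\alpha}\sum_{2^i<12n}\Big(\frac{2^i}{n}\Big)^{a-d-1}.$$
Since $a>1+d$, the sum is bounded independently of $n$. Choose $\alpha$ so that the whole expression is at most $1/2$.

Every subcall has size at least $1$ and level above $1/80$, so its weight is at least $80^{-\alpha}$. Hence the recursion from a call of weight $W$ has depth at most $\log_2(80^\alpha W)$, and the weights of all its calls add up to at most $2W$. Correctness follows by induction from the leaves. Queries are made only at the leaves, and by Step 1 their number is at most a constant times the weight of the leaf. We conclude that a call of size $n$ and level $s\ge1$ uses at most
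\begin{equation}\label{eq:cost}
Kn^as^\alpha\quad\text{queries.}
\end{equation}

{\bf Step 3. The algorithm.} Take $d=2/\gamma$ and $a=d+2$. Run $\Zoom((0,\kappa),0,1,w,w')$ with
$$w=L^{-1/d}/2,\qquad w'=\ep L^{-1/d}/3 .$$
A $w$-dense ball of radius at least $1$ would contain more than $L$ labels. So the result is a $w'$-cover of all the labels. Each ball contains a root and has radius at most $w'L^{1/d}=\ep/3$.

Let $\hat\theta$ be a maximal set of centers with mutual distances greater than $2\ep/3$. The corresponding balls are disjoint, so there are at most $L$ of them. Every point of $\hat\theta$ is within $\ep/3$ of a root, and every root is within $\ep$ of $\hat\theta$. This proves Statement 1. Statement 2 follows from Lemma~\ref{lem:zoom} and~\eqref{eq:cost}, since $n=2L^{1/d}$ and $a/d=1+\gamma$.

{\bf Step 4. Precision and arithmetic.} The calls made by $\Zoom$ or $\Track$ with center $p$ and radius $r$ have centers in $B(p,3r)$ and radii at most $6r$. So there is a constant $\Lambda$ such that every subcall of $\Cover(E,p,r,w)$ has center in $B(p,\Lambda r)$, radius at most $\Lambda r$ and unit at least $w/\Lambda$. The depth of the recursion is $O(\log(2L\kappa))$. A leaf queries within three radii of its center, with tolerance equal to its unit. This gives Statement 3.

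In each round, the number of calls and their sizes are polynomial in $L$ and $\kappa$. Each query creates at most $L$ balls, and each call creates at most one more. Apart from its subcalls, a call of size $n$ has $O(n)$ steps, in which it compares pairs of balls or points. This gives Statement 4. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:kappa}}

Put $a=1+\gamma/2$. Let $c$ be a large power of two, to be fixed in terms of $\gamma$ at the end, and put
$$b=c^{4/\gamma},\qquad H=b^{28/\gamma},\qquad\delta=b^{-2}.$$
Choose $0<d\le\gamma/4$ with $(100bH)^d\le2$. Give a call of size $n$ and level $s$ the weight $n^as^{1+\gamma}$.

Calls of level $1\le s\le b$ are answered as in the previous proof. By~\eqref{eq:cost}, their cost is at most a constant times their weight. We will show that a call of level $s>b$ can be answered through subcalls of level at least $s/b$ whose total weight is at most half its own. Then~\eqref{eq:cost} holds with $\alpha=1+\gamma$, by the same induction. Steps 3 and 4 of the previous proof, with the present $a$ and $d$, then give the theorem.

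{\bf Step 1. Normalization.} Consider $\Cover((z,s),p,r,w)$ with $s>b$ and size $n$. Replace $F_l$ by
$$x\mapsto\big(F_l(p+rx)-(z-p)/s\big)/r .$$
This change of variables maps equations to equations of the same level. So we may assume that $p=z=0$, $r=1$ and $w=1/n$. Write
$$E_t=(0,t),\quad\xi_l=x_l(E_s),\quad s_0=s/c,\quad\omega=w/b^4 .$$
Note that $E_t[q,\tau]=((1-\tau/t)q,\tau)$.

The targets are the labels with $|\xi_l|\le1$. By~\eqref{eq:cone}, for $\tau\le t\le s$ and $|q|\le8$ they satisfy
\begin{equation}\label{eq:targets}
|x_l(E_t)|\le2,\qquad|x_l(E_t[q,\tau])-q|\le20 .
\end{equation}
For any label and any equation $(\zeta,\tau)$, \eqref{eq:res} gives
\begin{equation}\label{eq:transfer}
|\xi_l|\le2|x|+(s/\tau)|\zeta-x|,\qquad x=x_l(\zeta,\tau).
\end{equation}
Every equation $(\zeta,\tau)$ used below has $|\zeta|\le8$ and $s/b\le\tau\le s$.

{\bf Step 2. Early stops.} Every run of $\Track$ below has its center in $B(0,8)$, radius at most $20$, unit $\omega$, threshold $n/H$ and capacity $M=(100bn)^d$. Call the ball in outcome (b) \emph{heavy}. In the following three situations we return an overflow at once.

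First, suppose a heavy ball has radius $\rho>\delta$. It lies in $B(0,28+2\rho)$. By~\eqref{eq:transfer}, its labels satisfy
$$|\xi_l|\le37b+3b\rho\le b^4\rho .$$
So $B(0,b^4\rho)$ is an overflow.

Second, suppose outcome (c) occurs. Then more than $M$ labels lie in $B(0,68)$ for some equation. By~\eqref{eq:transfer} they satisfy $|\xi_l|\le100b$. So $B(0,100b)$ is an overflow.

Third, suppose two heavy balls of radius at most $\delta$, possibly for different equations, are known to have no label in common. Together they contain at least $2(n/H)^d\ge M$ labels, all with $|\xi_l|\le100b$. Again $B(0,100b)$ is an overflow.

In what follows we assume that none of these occurs.

{\bf Step 3. Anchors.} An \emph{anchor} is a heavy ball for an equation $(\zeta,\tau')$ with $\tau'\ge s_0$. Let $q$ be its center and $\A$ its set of labels. Define the computable quantities
$$g=(\zeta-q)/\tau',\qquad\Delta_t=|q+tg| .$$
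We claim that for $l\in\A$ and $\tau\le t\le s$,
\begin{equation}\label{eq:anchor}
|x_l(E_t[q,\tau])-q|\le(\tau/t)\Delta_t+c\delta .
\end{equation}
Indeed, $x=x_l(\zeta,\tau')$ satisfies $|x-q|\le\delta$ and $F_l(x)=g+(q-x)/\tau'$. Its residual in $E_t[q,\tau]$ is
$$(\tau/t)(q+tg)+(1-\tau/\tau')(x-q).$$
Since $|1-\tau/\tau'|\le c-1$, the claim follows from~\eqref{eq:res}.

{\bf Step 4. Targets away from an anchor.} Suppose we hold an anchor with $|q|\le8$. Let $s_0\le\bar t\le t\le s$ and $\ell\ge\Delta_t+1/16$. The following routine $\Outside(t,\bar t,\ell)$ produces an $\omega$-cover, for $E_t[q,\bar t\,]$, of the targets at distance at least $\ell\bar t/t$ from $q$.

Run $\Zoom(E_t[q,s/b],q,20,w/(3b),\omega)$. Suppose it returns an overflow $B(q,R)$. Then $R\ge20$, and by~\eqref{eq:transfer} its labels satisfy $|\xi_l|\le(b+2)(8+R)\le3bR$. In that case we finish the whole call with the overflow $B(0,3bR)$.

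Otherwise run $\Track$ along $E_t[q,\tau]$ from $s/b$ to $\bar t$, with radius $20$ and slope $\ell/t$. By~\eqref{eq:cone} and~\eqref{eq:targets}, the targets in question stay in $\Omega(\tau)$. If a heavy ball appears at level $\tau$, its labels are at distance at least $\ell\tau/t-2\delta$ from $q$. But
$$(\ell-\Delta_t)\,\tau/t\ge1/(16b)>(c+2)\delta .$$
By~\eqref{eq:anchor}, none of these labels is in $\A$, which is an early stop. So we obtain outcome (a), as required.

{\bf Step 5. The main loop.} At a level $t\in[s_0,s]$ the algorithm is in one of two states:
\begin{compactenum}
\item[(I)] it holds an $\omega$-cover of the targets for $E_t$;
\item[(II)] $t<s$, and it holds an anchor with $|q|\le3$ and $\Delta_t\le1/16$.
\end{compactenum}

To begin, run $\Zoom(E_{s_0},0,2,w/c,\omega)$. If it returns an overflow $B(0,R)$, then by~\eqref{eq:cone} we finish with the overflow $B(0,cR)$. Otherwise we are in state (I) at level $s_0$.

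\emph{From state (I) at level $t$.} If $t=s$, inflate the cover and finish. Otherwise run $\Track$ along $E_\tau=E_s[0,\tau]$ from $t$ to $s$, with radius $2$ and slope $0$. Outcome (a) gives state (I) at level $s$. Outcome (b), at a level $t'$, gives an anchor with $|q|\le2+\delta$ and $\Delta_{t'}=0$. This is state (II) at level $t'$.

\emph{From state (II) at level $t'$.} We begin a \emph{stage} with $t=\min\{2t',s\}$. Since
$$q+tg=(t/t')(q+t'g)-(t/t'-1)q,$$
we have $\Delta_t\le4$ and $|q|+\Delta_t\le7$. We check below that $\Delta_t\le4$ and $|q|\le8$ throughout the stage. While $\Delta_t>1/16$, make the following \emph{attempt}.

First cover the targets for $E_t[q,s_0]$. Those at distance at least $5s_0/t$ from $q$ are covered by $\Outside(t,s_0,5)$. For the others, run
\begin{equation}\label{eq:central}
\Zoom\big(E_t[q,s_0],\,q,\,5s_0/t,\,w/(10c),\,\omega\big).
\end{equation}
If this returns an overflow $B(q,R)$, then $R\ge5s_0/t\ge5/c$. By~\eqref{eq:transfer}, its labels satisfy
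$$|\xi_l|\le2(8+R)+c(8s_0/t+R)\le10cR,$$
and we finish with the overflow $B(0,10cR)$.

Next run $\Track$ along $E_t[q,\tau]$ from $s_0$ to $t$, with radius $20$ and slope $0$. Outcome (a) ends the stage in state (I) at level $t$. Outcome (b) gives a new anchor at a level $\tau\ge s_0$, with center $q'$ and
$$g'=\big((1-\tau/t)q-q'\big)/\tau .$$
We may assume that
\begin{equation}\label{eq:share}
|q'-q|\le(\tau/t)\Delta_t+(c+1)\delta .
\end{equation}
Otherwise~\eqref{eq:anchor} shows that the two anchors have no label in common, which is an early stop. Now $q'+tg'=(t/\tau-1)(q-q')$. Let $\Delta_t'$ be the norm of this vector. By~\eqref{eq:share} and $t/\tau\le c$,
\begin{align}
\Delta_t'&\le(1-s_0/t)\Delta_t+2c^2\delta,\label{eq:contract}\\
|q'|+\Delta_t'&\le|q|+\Delta_t+2c^2\delta .\label{eq:drift}
\end{align}
Replace the anchor by the new one. This ends the attempt.

We have $2c^2\delta\le1/(32c)$, $\Delta_t>1/16$ and $s_0/t\ge1/c$. So~\eqref{eq:contract} gives $\Delta_t'\le(1-s_0/(2t))\Delta_t$. Hence $\Delta_t\le4$ throughout, and the stage has at most
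$$1+(2t/s_0)\ln64\le10t/s_0\le10c$$
attempts. By~\eqref{eq:drift}, $|q|\le7+20c^3\delta\le8$ throughout.

Suppose the stage reaches $\Delta_t\le1/16$. There are three cases.
\begin{compactenum}
\item If $|q|>3$, then by~\eqref{eq:targets} every target is at distance more than $1$ from $q$ for $E_t$. So $\Outside(t,t,1/8)$ gives state (I) at level $t$.
\item If $|q|\le3$ and $t<s$, we are in state (II) at level $t$.
\item If $|q|\le3$ and $t=s$, run $\Outside(s,s,1/8)$ and inflate its cover to the unit $w$. The remaining targets lie in $B(q,1/8)$. If $n\ge8$, cover them by calling $\Cover(E_s,q,1/8,w)$. If $n<8$, use the ball $B(q,w)$, which is $w$-dense because it contains $\A$ by~\eqref{eq:anchor}. This finishes the call.
\end{compactenum}
Each stage doubles the level or reaches $s$. So there are at most $\log_2c$ stages, and the call ends with a valid answer.

{\bf Step 6. Weight of the subcalls.} In this step all weights are divided by $n^as^{1+\gamma}$. The constant $C$ depends on $\gamma$, but not on $c$, $d$, $n$ or $s$. Every run of $\Zoom$ has at most $C\log c$ rounds. There are at most $Cc\log c$ runs of $\Outside$ and of $\Track$.

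The initial $\Zoom$ has size $2cn$ and level $s/c$. By Lemma~\ref{lem:zoom}, it contributes at most $Cc^{-\gamma/2}\log c$.

Each run of~\eqref{eq:central} has size $50ns/t$ and level $s/c$. A stage has at most $10ct/s$ of these runs, and $s/t\le c$. So they contribute at most
$$C\log c\cdot\frac{ct}{s}\Big(\frac st\Big)^{a}c^{-1-\gamma}\le Cc^{-\gamma/2}\log c$$
per stage, and at most $Cc^{-\gamma/2}\log^2c$ in total.

The $\Zoom$ inside $\Outside$ has size $60bn$ and level $s/b$. Since $b^{-\gamma/2}=c^{-2}$, all these runs together contribute at most $Cc^{-1}\log^2c$.

In each run of $\Track$ we have $J\le240b^5n$ and $M\le2n^d$, and all levels are at most $s$. Also $a-d-1\ge\gamma/4$. By Lemma~\ref{lem:track}, the run contributes at most
$$Cb^5\sum_{2^i<n/H}\Big(\frac{2^i}n\Big)^{a-d-1}\le Cb^5H^{-\gamma/4}=Cb^{-2}.$$
All these runs together contribute at most $Cb^{-2}c\log c$.

The last call in case 3) contributes at most $8^{-a}\le1/8$. The other contributions tend to zero as $c\to\infty$. So the total is at most $1/2$ for large $c$, as required. \hfill$\square$

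\subsection{Proof of Theorem~\ref{thm:lower}}

After rescaling, we may allow $|\tht_l|\le5$ and ask for accuracy $5\ep$. Let $\mu=1-2/\kappa$. Let $p_1,\dots,p_L$ be orthogonal vectors of norm $4$, so that the balls $B(p_l,2)$ are disjoint. Define $\phi(x)=x$ for $|x|\le1$, and $\phi(x)=\max\{2-|x|,0\}\,x/|x|$ otherwise. This map is $1$-Lipschitz.

For each $l$ we will choose orthonormal vectors $e_1,\dots,e_P$, with $P$ large, and set $h_l=(I-T_l)/2$, where
$$T_l(x)=p_l+\sqrt{1-\mu^2}\,e_1+\mu\sum_{k<P}\langle\phi(x-p_l),e_k\rangle e_{k+1}.$$
The map $T_l$ is a $\mu$-contraction, so the inequalities in (A) hold. The root is
$$\tht_l=p_l+\sqrt{1-\mu^2}\,\sum_{k\le P}\mu^{k-1}e_k\in B(p_l,1).$$

Fix $e_1$ in advance. At a query outside $B(p_l,2)$, the response of system $l$ depends only on $e_1$. At the $j$-th query inside this ball, choose $e_{j+1}$. Choose it, and all later vectors, orthogonal to $x-p_l$ for every query $x$ made so far in the ball, including the current one. The response then depends only on $e_1,\dots,e_{j+1}$. These choices are possible when $D$ is large.

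Suppose the algorithm stops after $N_l$ queries in $B(p_l,2)$. Reversing the signs of all $e_k$ with $k\ge N_l+2$ changes no response. For large $P$, it moves $\tht_l$ by at least $\mu^{N_l+1}$. The other roots are at distance more than $3$. So the two root sets have Hausdorff distance at least $\mu^{N_l+1}$, and correctness forces $\mu^{N_l+1}\le10\ep$. Since $\ln(1/\mu)\le4/\kappa$, we get
$$N_l+1\ge(\kappa/4)\ln\big(1/(10\ep)\big).$$
Summing over $l$ proves the theorem. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:noise}}

We use two published facts. First, the permanent of a positive semidefinite matrix is at least the product of its diagonal entries~\cite{Mar63}. Second, consider estimates of a point in a Hilbert space. If more than three quarters of them are within $\nu$ of the point, then their geometric median is within $2\nu$ of it~\cite{Min15}.

{\bf Statement 1.} We first simulate one query at $x$ with tolerance $\eta$. Put $g_l=h_l(x)$ and $G=1+|x|$, so that $|g_l|\le G$. Define the symmetric transform
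$$S\{y\}=\frac1{L!}\sum_{\pi}(G,y_{\pi(1)})\otimes\dots\otimes(G,y_{\pi(L)}),$$
where $\pi$ ranges over the permutations of $[L]$. It depends only on the unordered observation. By (B), conditionally on the past,
$$\Ex\,S\{y\}=S\{g\},\qquad\Ex\|S\{y\}\|^2\le V,$$
where $V=((2+\sigma^2)G^2)^L$ and $\|\cdot\|$ is the Frobenius norm.

Average $S\{y\}$ over a block of $\lceil32V/\nu^2\rceil$ observations at $x$. The errors are martingale differences. So the average is within $\nu/2$ of $S\{g\}$ with conditional probability at least $7/8$. Let $\hat S$ be the geometric median of $O(\log(1/\beta'))$ block averages. By Azuma's inequality, $\|\hat S-S\{g\}\|\le\nu$ with probability at least $1-\beta'$. Choose $\hat g_1,\dots,\hat g_L\in B(0,G)$ to minimize $\|S\{\hat g\}-\hat S\|$. On that event,
$$\|S\{\hat g\}-S\{g\}\|\le2\nu .$$

Fix $j$, and let $\Pi$ be the projection orthogonal to $(G,\hat g_j)$. Then $\Pi^{\otimes L}S\{\hat g\}=0$, so $\|\Pi^{\otimes L}S\{g\}\|\le2\nu$. The square of this norm is $1/L!$ times the permanent of the Gram matrix of the vectors $\Pi(G,g_l)$. Since $|\hat g_j|\le G$,
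$$|\Pi(G,g_l)|=|\Pi(0,g_l-\hat g_j)|\ge|g_l-\hat g_j|/\sqrt2 .$$
The permanent inequality therefore gives
$$\prod_l|g_l-\hat g_j|\le2\nu\,(2L)^{L/2}.$$
The same bound holds with $g$ and $\hat g$ exchanged. Taking $2\nu=(\eta/\sqrt{2L})^L$ gives $\dH(\hat g,g)\le\eta$.

This suffices for the algorithm of Theorem~\ref{thm:poly}. It reads responses only in Step 1 of its proof. That step uses just two properties: each $h_l(x)$ is within $\eta$ of some response, and each response is within $\eta$ of some $h_l(x)$. The simulation takes
$$O\Big(\big(2L(2+\sigma^2)G^2/\eta^2\big)^L\log(1/\beta')\Big)$$
observations.

Now run that algorithm with $\gamma=1$. In round $k$, use the tolerance of Statement 3 and take $\beta'=\beta\,2^{k-k_*-1}/Q$. By a union bound, all the simulations succeed with probability at least $1-\beta$. Stop if the bounds of Theorem~\ref{thm:poly} are ever exceeded, which can only happen after a failure. For an absolute constant $C$, round $k$ uses at most
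$$\big((2L\kappa)^C(1+\sigma)\big)^{2L}\,4^{kL}\,(1+k_*-k)\log(2/\beta)$$
observations. Since $2^{k_*}\le2/\ep$, summing over $k$ proves Statement 1.

{\bf Statement 2.} Take $h_l(x)=x-\tht_l$, with the roots and the noise on the first coordinate axis. Let $v_l=\tht_l-W_l$, where the $W_l\in\{-\sigma,\sigma\}$ are independent with means $\tht_l$. For small roots, (A) and (B) hold. Whatever the query, the observation is equivalent to the number of $l$ with $W_l=\sigma$. The generating polynomial of this number is
\begin{equation}\label{eq:gen}
\prod_{l=1}^L\Big(\frac{1+t}2+\tht_l\,\frac{t-1}{2\sigma}\Big).
\end{equation}

As in~\cite{DKS16}, we use level sets of the Chebyshev polynomial of degree $L$. Let $X$ and $X'$ be the sets on which it equals $1/2$ and $-1/2$. They are disjoint sets of $L$ real numbers, and their first $L-1$ elementary symmetric polynomials agree. Scale both by a common factor so that $\dH(X,X')=3$.

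For the root sets $\ep X$ and $\ep X'$, the coefficients of~\eqref{eq:gen} differ by $O(\ep^L)$. For small $\ep$, all the coefficients are at least $4^{-L}$. So the Kullback--Leibler divergence between the laws of $N$ observations is $O(N\ep^{2L})$, with a constant that depends only on $L$ and $\sigma$. An estimate with accuracy $\ep$ distinguishes the two root sets. By Pinsker's inequality, doing so with probability $2/3$ in both cases requires $N>c\,\ep^{-2L}$. \hfill$\square$

\end{document}
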